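# Exact Minimax Constants of Post-Processed Posteriors for Sparse Covariances and the Global Minimum Variance Portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Lee (2021) proved that a thresholded inverse-Wishart posterior attains the minimax rates for a sparse covariance matrix and for its global minimum variance portfolio, up to unspecified constants. We sharpen both results to exact asymptotic constants. Let each row have at most $s\to\infty$ nonzero off-diagonal entries, let the variances be at most $M_0$, and let the eigenvalues be at least $M_1$. Under the squared spectral norm, the minimax risk is asymptotic to $\max\{2M_0^2,4(M_0-M_1)^2\}s^2\log(p/s)/n$. This holds at polynomial sparsity levels if $M_0/M_1\ge2+\sqrt2$, and for every ratio if $s=p^{o(1)}$. For the portfolio, the constant is $2(M_0/M_1)^2$ when $sM_0/M_1=p^{o(1)}$, and we determine it within a factor $1-M_1/M_0$ at polynomial sparsity. The upper bounds are attained by post-processed posteriors that do not use $s$. Weak $\ell_q$ classes are also treated.

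## 1 Introduction

Let $X_1,\ldots,X_n$ be a random sample from $N_p(0,\Sigma_0)$, where $p$ may be much larger than $n$. Consistent estimation of $\Sigma_0$ then requires structure, and we assume that its rows are sparse. Bickel and Levina (2008) and El Karoui (2008) introduced thresholding for this problem, and Cai and Liu (2011) gave entry-dependent thresholds. Cai and Zhou (2012) obtained the minimax rate under the spectral norm. Rigollet and Tsybakov (2012) refined the logarithmic factor in lower bounds for other norms. Deshpande and Montanari (2016) showed the benefit of low thresholds in spiked models.

On the Bayesian side, Lee, Jo and Lee (2021) obtained Frobenius-norm rates for a shrinkage prior. Lee, Lee and Lee (2020) studied the post-processed posterior (PPP), in which conjugate posterior samples are mapped into a structured space. Such procedures are compared through the P-risk of Lee and Lee (2018).

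A leading application is the global minimum variance portfolio (GMVP),
$$w(\Sigma)=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^T\Sigma^{-1}\mathbf 1},$$
which minimizes $w^T\Sigma w$ subject to $w^T\mathbf 1=1$. High-dimensional estimators include those of Bodnar et al. (2018) and Callot et al. (2021).

The closest work to ours is Lee and Lee (2021). For rows in a weak $\ell_q$ ball of radius $c$, they bounded the P-risk of the thresholding PPP by a multiple of $c^2(\log p/n)^{1-q}+\log p/n$ under the squared spectral norm. For the GMVP they obtained the rate $c^2(\log p/n)^{1-q}+1/n$. Their threshold contains a sufficiently large constant, and the constants in their GMVP proof involve $\|\Sigma_0\|$, which can be of order $c$. To our knowledge, the leading constant has not been determined for either problem on their class.

We keep their class, their losses and their decision-theoretic framework. The contributions are as follows, stated here for $q=0$ and $c=s$.

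- We determine the spectral-norm constant $\max\{2M_0^2,4(M_0-M_1)^2\}$. It has a transition at $M_0/M_1=2+\sqrt2$. Above this value the risk is governed by noise in strongly correlated blocks, and the constant is exact at polynomial sparsity levels.
- We determine the GMVP constant $2(M_0/M_1)^2$. No bound on $\|\Sigma_0\|$ is needed, and $M_1$ may tend to zero. Above the transition, this constant is strictly smaller than the one obtained by transferring the optimal spectral-norm bound.
- We attain these constants with PPPs that adapt to the sparsity.

Section 2 gives the algorithm and the spectral-norm results. Section 3 treats the GMVP. Section 4 lists the regimes in which a gap remains. The longer proofs are in the supplementary material.

## 2 Adaptive Thresholding Post-Processed Posterior

### 2.1 Notation

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $[p]=\{1,\ldots,p\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|A\|_1$ is the largest absolute column sum. The matrix $|A|$ has entries $|a_{ij}|$, the entrywise product is $\circ$, and $\preceq$ is the semidefinite order. For a set $\mathcal S$ of index pairs, $I_{\mathcal S}$ is its indicator matrix. For symmetric $A$ we have $\|A\|\le\|\,|A|\,\|\le\|A\|_1$. Let $S_n=(s_{ij})=n^{-1}\sum_iX_iX_i^T$.

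For $0\le q<1$, let $\mathcal G_q=\mathcal G_q(c,M_0,M_1)$ consist of the covariance matrices with
$$\sigma_{jj}\le M_0,\qquad\lambda_{\min}(\Sigma)\ge M_1,\qquad\#\{i\ne j:|\sigma_{ij}|\ge x\}\le cx^{-q}\quad(j\in[p],\ x>0).$$
The last condition is the weak $\ell_q$ condition. For $q=0$ we take $c=s$ to be an integer. Integration over $x$ gives
$$\sum_{i\ne j}\min(|\sigma_{ij}|,x)\le\frac{cx^{1-q}}{1-q}.\tag{1}$$
Lee and Lee (2021) require $\lambda_{\min}>M_1$. Our results also hold for that class, because replacing $M_1$ by $(1+1/n)M_1$ changes no asymptotic formula. Put
$$\lambda_n=\sqrt{\frac{\log p}n},\quad k=c(M_0\lambda_n)^{-q},\quad L=\log\frac pk,\quad\kappa=\frac{M_0}{M_1},\quad\Psi(x)=\frac{c^2}{(1-q)^2}\Big(\frac xn\Big)^{1-q}.$$
For $q=0$ we have $k=s$ and $\Psi(x)=s^2x/n$.

**Assumption 1.** The numbers $q$, $M_0$ and $a\in(0,1)$ are fixed. The numbers $p,c,M_1$ may depend on $n$, and
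$$c\to\infty,\qquad k\le p^{1-a},\qquad M_1\le(1-a)M_0,\qquad c\lambda_n^{1-q}=o(M_1).$$

For fixed $M_1$, the last condition says that the rate of Lee and Lee (2021) tends to zero. Assumption 1 is in force throughout. It implies $\lambda_n\to0$ and $k,p\to\infty$.

### 2.2 Algorithm of the post-processed posterior

Choose $\eta\in(0,1)$, $\gamma\in[M_0,\sqrt2M_0]$ and $\epsilon_n\in[M_1/p,M_1/2]$. For $1\le x\le p$, define
$$t_x=\gamma\sqrt{2\log(p/x)/n}+\eta M_0\lambda_n.$$

**(a) Sampling step.** Use the prior $IW_p(A_n,\nu_n)$, with density proportional to $(\det\Sigma)^{-\nu_n/2}e^{-\operatorname{tr}(\Sigma^{-1}A_n)/2}$. With $n'=n+\nu_n-2p$, we require $\|A_n\|=O(\sqrt n)$ and $n'/n\to\infty$. One choice is $A_n=I_p$ and $\nu_n=2p+n\log n$. Draw $\Sigma$ from the posterior $IW_p(A_n+nS_n,\nu_n+n)$.

**(b) Post-processing step.** Put $Y=(y_{ij})=(n'/n)\Sigma$. Let $\hat k$ be the largest $j\in[p]$ for which some row of $Y$ has at least $j$ entries of absolute value at least $t_j$. Set $\hat k=1$ if there is none. Return
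$$f(\Sigma)=H+\{\epsilon_n-\lambda_{\min}(H)\}_+I_p,\qquad H=\big(y_{ij}\,1(|y_{ij}|\ge t_{\hat k})\big).$$

The choice of $\hat k$ is a matrix version of the false discovery rate threshold of Abramovich et al. (2006). The eigenvalue adjustment is that of Lee and Lee (2021). The function $f$ depends on neither the data nor $c$.

### 2.3 Minimax analysis under the spectral norm

Let $E$ denote expectation over the data and the posterior draw. The maximal P-risk of the algorithm is
$$\mathcal R_\Sigma=\sup_{\Sigma_0\in\mathcal G_q}E\|f(\Sigma)-\Sigma_0\|^2.$$
Let $R_\Sigma^*$ be the infimum of this quantity over all pairs of a prior and a post-processing function. By Jensen's inequality, the P-risk of a PPP is at least the risk of its mean. We prove the lower bounds for arbitrary estimators, so every statement about minimax P-risk also holds for the frequentist minimax risk.

Define
$$\gamma_*=\begin{cases}\max\{M_0,\sqrt2(M_0-M_1)\},&q=0,\\ M_0,&0<q<1.\end{cases}$$

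**Theorem 1.** *Take $\gamma=\gamma_*$. There is a constant $C$, depending only on $a$, such that for every fixed $\eta$,*
$$\mathcal R_\Sigma\le\{1+C\eta+o(1)\}\,\Psi(2\gamma_*^2L).$$

For $q=0$, the usual bound by the matrix $1$-norm is too crude for this constant. The proof instead localizes the noise matrix to sets of $O(s)$ coordinates by counting closed walks.

**Theorem 2.**

*(i) If $q=0$, then $R_\Sigma^*\ge\{1-o(1)\}\,4(M_0-M_1)^2s^2\log(p/s)/n$.*

*(ii) If $k=p^{o(1)}$, then $R_\Sigma^*\ge\{1-o(1)\}\,\Psi(2M_0^2\log p)$.*

Both theorems are proved in the supplementary material. Letting $\eta$ decrease to zero sufficiently slowly gives the following result.

**Corollary 1.** *If $k=p^{o(1)}$, or if $q=0$ and $\kappa\ge2+\sqrt2$, then $R_\Sigma^*\sim\Psi(2\gamma_*^2L)$. For $q=0$ this reads*
$$R_\Sigma^*\sim\max\{2M_0^2,\,4(M_0-M_1)^2\}\,\frac{s^2\log(p/s)}n.$$

## 3 Application to the Global Minimum Variance Portfolio

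We use the relative loss of Lee and Lee (2021). Put
$$\mathcal R_w=\sup_{\Sigma_0\in\mathcal G_q}E\,\frac{\|w(f(\Sigma))-w(\Sigma_0)\|^2}{\|w(\Sigma_0)\|^2},$$
and let $R_w^*$ be the corresponding minimax P-risk. The following elementary inequality removes the largest eigenvalue from the analysis.

**Lemma 1.** *For positive definite $\Sigma$ and $\Sigma_0$,*
$$\|w(\Sigma)-w(\Sigma_0)\|\le\|(\Sigma-\Sigma_0)w(\Sigma_0)\|/\lambda_{\min}(\Sigma).$$

*Proof.* The vector $v=w(\Sigma)-w(\Sigma_0)$ is orthogonal to $\mathbf 1$. Both $\Sigma w(\Sigma)$ and $\Sigma_0w(\Sigma_0)$ are multiples of $\mathbf 1$. Hence $v^T\Sigma v=-v^T(\Sigma-\Sigma_0)w(\Sigma_0)$, and the Cauchy–Schwarz inequality applies. ∎

**Theorem 3.** *Take $\gamma=M_0$. There is a constant $C$, depending only on $a$, such that for every fixed $\eta$,*
$$\mathcal R_w\le\{1+C\eta+o(1)\}\,M_1^{-2}\Psi(2M_0^2L).$$

The proof is in the supplementary material. The procedure in Theorem 3 uses neither $q$ nor $c$.

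We turn to the lower bound. Let $(m_0,\omega)$ be either $(1,1)$ or $(c,1-1/\kappa)$. Fix $\rho\in(0,1]$, and assume that
$$L_\rho:=\log\frac p{m_0}-\frac2\rho\log\frac{\kappa k}{m_0}\quad\text{satisfies}\quad\liminf_n\frac{L_\rho}{\log p}>0.\tag{2}$$
This implies $\kappa k=o(p)$.

As in Cai and Zhou (2012), we use random supports with bounded column counts. To reach the constant, we need a new base matrix. It has eigenvalues near $M_1$ on coordinates whose conditional variances are nevertheless near $M_0$, while the portfolio is concentrated on other coordinates.

Rescale so that $M_0=1$, and fix a small $\zeta>0$. Take $m=1$ in the first case above and $m=\lfloor\zeta^3c\rfloor$ in the second. Put
$$\delta=(1+\zeta)M_1,\qquad\mu=\delta+(1-\delta)m,\qquad N=\lfloor p/(3m)\rfloor,\qquad h=2\lfloor\zeta c/2\rfloor.$$

Fix an even $d\ge4/\zeta^2$. By Friedman (2008), for every sufficiently large $b'$ there is a $d$-regular graph on $b'$ vertices whose eigenvalues, apart from the top one, are at most $2\sqrt d$ in absolute value. Choose such a $b'\ge1/(\zeta\delta)$ with $b'=O(\kappa)$, and put $b=2b'$. If $\mathcal A$ is the adjacency matrix, define
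$$Q=\frac1d\begin{pmatrix}0&\mathcal A\\\mathcal A&0\end{pmatrix}.$$
Then $Q\mathbf 1=\mathbf 1$, and $Q\phi=-\phi$ for $\phi=b^{-1/2}(\mathbf 1^T,-\mathbf 1^T)^T$. The other eigenvalues lie in $[-\zeta,\zeta]$. Call the two copies of a vertex twins.

The base matrix $\Sigma_*$ is block diagonal with respect to three sets of coordinates. By a clique we mean a diagonal block $\delta I+(1-\delta)\mathbf 1\mathbf 1^T$.

- The set $U$ consists of $N$ cliques of size $m$, with indicator vectors $\mathbf 1_1,\ldots,\mathbf 1_N$.
- The size of $V$ is the largest multiple of $bh$ not exceeding $(1-\zeta)Nm$. On $V$ the matrix is
$$\delta I+(1-\delta)\{(1-\zeta)(I+\bar Q)+\zeta J\}.$$
Here $\bar Q$ is a direct sum of copies of $Q$. The matrix $J$ is a direct sum of all-ones matrices on groups of $h/2$ twin pairs. Let $\phi_j\in\mathbb R^p$ be the copy of $\phi$ on the $j$th block of $\bar Q$.
- The remaining coordinates form cliques with sizes between $h/2$ and $h$.

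For the perturbation, put
$$\theta^2=\frac{2(1-6\zeta)\mu L_\rho}{(1+\rho)mn},\qquad c'=(1-2\zeta)c,\qquad K=\lfloor c'(\zeta\theta)^{-q}/m\rfloor.$$
For $l\in[K]$, let $\theta_l=\min\{\theta,(c'/(ml))^{1/q}\}$, with $\theta_l=\theta$ if $q=0$. Put $\beta=m\sum_l\theta_l$. Note that $\theta\asymp\lambda_n$ and $K=O(k/m_0)=o(N)$.

Call a map $\iota:V\times[K]\to[N]$ admissible if each $\iota(i,\cdot)$ is injective and each $\iota(\cdot,l)$ takes every value at most $m$ times. An example is $\iota(i,l)=\lceil i/m\rceil+l$ modulo $N$. Draw $\iota$ uniformly among the admissible maps. Independently, draw one uniform sign $z_j$ for each block of $\bar Q$. Set $\Sigma_0=\Sigma_*+\Delta$, where
$$\Delta=\sum_jz_j\sum_{i\in V}\sqrt b\,\phi_{j,i}\sum_{l=1}^K\theta_l\big(e_i\mathbf 1_{\iota(i,l)}^T+\mathbf 1_{\iota(i,l)}e_i^T\big).$$
Write $w_*=w(\Sigma_*)$. Below, $C_*$ depends only on $q$ and $a$.

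**Lemma 2.** *For all large $n$, the following hold.*

*(i) $\Sigma_0\in\mathcal G_q$ and $\|\Delta\|_1\le\beta=o(M_1)$. Moreover, $\beta^2\ge(1-C_*\zeta^{1-q})\Psi(n\theta^2)$.*

*(ii) $\Sigma_*\phi_j=\delta\phi_j$, $\phi_j^T\mathbf 1=0$, and $(\Sigma_*^{-1})_{ii}\le1+4\zeta$ for $i\in V$.*

*(iii) $\phi_j^T\Delta w_*=z_jy$ for a deterministic number $y$, and $(|V|/b)y^2\ge(1-C_*\zeta)\beta^2\|w_*\|^2$.*

**Lemma 3.** *The total variation distance between the laws of the data given $z_j=1$ and given $z_j=-1$ tends to zero, uniformly in $j$.*

Lemmas 2 and 3 are proved in the supplementary material. They give a lower bound for both losses.

**Theorem 4.** *Under (2),*
$$\min\{R_\Sigma^*,\,M_1^2R_w^*\}\ge\{1-o(1)\}\,\Psi\Big(\frac{2\omega M_0^2L_\rho}{1+\rho}\Big).$$

*Proof.* For every real $x$, we have $(x-y)^2+(x+y)^2\ge2y^2$. By Lemma 3 and Lemma 2(iii), any estimators $\hat y_j$ therefore satisfy, on average over the construction,
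$$E\sum_j(\hat y_j-\phi_j^T\Delta w_*)^2\ge\{1-C_*\zeta-o(1)\}\beta^2\|w_*\|^2.\tag{3}$$

Given an estimator $\hat\Sigma$, take $\hat y_j=\phi_j^T(\hat\Sigma-\Sigma_*)w_*$. The $\phi_j$ are orthonormal, so the left side of (3) is at most $\|w_*\|^2E\|\hat\Sigma-\Sigma_0\|^2$.

Given an estimator $\hat w$, take $\hat y_j=-\delta\phi_j^T\hat w$, and put $w_0=w(\Sigma_0)$. Since $\phi_j^T\Sigma_0w_0=0$, we have $\delta\phi_j^Tw_0=-\phi_j^T\Delta w_0$. Thus
$$\hat y_j-\phi_j^T\Delta w_*=\phi_j^T\{-\delta(\hat w-w_0)+\Delta(w_0-w_*)\}.$$
Lemma 1 gives $\|w_0-w_*\|\le\beta\|w_*\|/M_1=o(\|w_*\|)$. By (3) and Minkowski's inequality,
$$\delta^2E\frac{\|\hat w-w_0\|^2}{\|w_0\|^2}\ge\{1-C_*\zeta-o(1)\}\beta^2.$$
Finally, $\mu/m=1$ in the first case and $\mu/m\ge1-\delta$ in the second. Apply Lemma 2(i), let $n\to\infty$, and then let $\zeta\to0$. ∎

If $\kappa k/m_0=p^{o(1)}$, then $\rho$ can be arbitrarily small. Together with Theorem 3, this gives the following result.

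**Corollary 2.** *Suppose $\kappa=p^{o(1)}$.*

*(i) If $k=p^{o(1)}$, then*
$$R_w^*\sim\frac{c^2}{(1-q)^2M_1^2}\Big(\frac{2M_0^2\log p}n\Big)^{1-q}.$$

*(ii) If $q=0$, then*
$$\{1-o(1)\}\,2\kappa(\kappa-1)\le\frac{nR_w^*}{s^2\log(p/s)}\le\{1+o(1)\}\,2\kappa^2.$$
*In particular, $R_w^*\sim2\kappa^2s^2\log(p/s)/n$ if $\kappa\to\infty$.*

We now compare the two losses for $q=0$ and $\kappa>2+\sqrt2$. Passing through the spectral norm in Lemma 1 gives the constant $4(\kappa-1)^2$, which exceeds $2\kappa^2$. The spectral norm responds to the noisiest correlated block, whereas the portfolio loss averages over blocks.

## 4 Discussion

Assumption 1 implies $\kappa k=o(\sqrt n)$. Hence, when $\log n=o(\log p)$, Corollaries 1 and 2 determine both constants for all $q,c,M_1$ that it allows. Taking $\rho=1$ in Theorem 4 also shows that $R_w^*\asymp M_1^{-2}c^2(\log p/n)^{1-q}$ whenever $p\ge(\kappa^2k^2/c)^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

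We have not determined the constants when $c$ is bounded, or when $q>0$ and $k$ is a power of $p$. The portfolio constant is also open when $\kappa$ is a power of $p$. For $q=0$ and polynomial $s$, the spectral constant is open for $\kappa<2+\sqrt2$, and the portfolio bounds differ by the factor $1-1/\kappa$.

The condition $n'/n\to\infty$ makes the posterior narrow, and we make no claim about coverage. For the portfolio this condition can be dropped. One selects the retained positions once, by applying the thresholding rule to $S_n$, and keeps those entries of every draw $Y$. Section S3 shows that Theorem 3 then holds for every $\nu_n>2p$.

## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34, 584–653.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

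Bodnar, T., Parolya, N. and Schmid, W. (2018). Estimation of the global minimum variance portfolio in high dimensions. *European J. Oper. Res.* 266, 371–390.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 495–500.

Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* 106, 672–684.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40, 2389–2420.

Callot, L., Caner, M., Önder, A. Ö. and Ulaşan, E. (2021). A nodewise regression approach to estimating large portfolios. *J. Bus. Econom. Statist.* 39.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* 17.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Ann. Statist.* 36, 2717–2756.

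Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.

Hayes, T. P. (2006). A simple condition implying rapid mixing of single-site dynamics on spin systems. *Proc. FOCS*.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

Lee, Kwangmin and Lee, J. (2021). Post-processed posteriors for sparse covariances and its application to global minimum variance portfolio. arXiv:2108.09462.

Lee, Kwangmin, Lee, Kyoungjae and Lee, J. (2020). Post-processed posteriors for banded covariances. arXiv:2011.12627.

Lee, Kyoungjae, Jo, S. and Lee, J. (2021). The beta-mixture shrinkage prior for sparse covariances with posterior minimax rates. arXiv:2101.04351.

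Lee, Kyoungjae and Lee, J. (2018). Optimal Bayesian minimax rates for unconstrained large covariance matrices. *Bayesian Anal.* 13.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Rigollet, P. and Tsybakov, A. B. (2012). Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210.

---

# Supplementary Material

We rescale so that $M_0=1$ and take $n$ large. In Sections S1 and S3, $\sigma_{ij}$ denotes an entry of $\Sigma_0$. All bounds there are uniform over $\mathcal G_q$, and implied constants may depend on $q,a,\eta$ and the prior sequence.

By (1), $\|\Sigma_0\|\le\|\Sigma_0\|_1=O(c)$. Since $\Sigma_0-M_1I$ is positive semidefinite, $|\sigma_{ij}|\le1-M_1$ for $i\ne j$. Also $c\le k$, and $c=o(k)$ if $q>0$.

## S1 Proof of Theorem 1 and Related Lemmas

Put $Z=S_n-\Sigma_0$ and $\tau=t_k$. Since $L\ge a\log p$,
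$$\tau\le(1+\eta/\sqrt{2a})\,\gamma\sqrt{2L/n}.\tag{4}$$
Let $\mathcal S=\{(i,j):\sigma_{ij}\ne0\}$ if $q=0$, and $\mathcal S=\{(i,j):|\sigma_{ij}|>\eta\lambda_n/4\}$ if $q>0$. Each row of $\mathcal S$ has $O(k)$ elements. Define the set of possible false positives by
$$\mathcal F=\{(i,j)\notin\mathcal S:|s_{ij}|\ge\tau-\eta\lambda_n/8\}.$$

**Lemma S1.** *There are a constant $C_1$ and an event $\mathcal E$, with $P(\mathcal E^c)=O(p^{-18})$, on which the following hold.*

*(i) $\max_{ij}|Z_{ij}|=O(\lambda_n)$, and $\|Z\circ I_{\mathcal S}\|_1=O(k/\sqrt n+\sqrt{kc}\,\lambda_n)$.*

*(ii) $\|I_{\mathcal F}\|_1=O(k/\log p+c)$.*

*(iii) Entrywise,*
$$|H-\Sigma_0|\le B+|Z|\circ I_{\mathcal S}+C_1\lambda_nI_{\mathcal F}+R,$$
*where $B_{ij}=\min(|\sigma_{ij}|,\tau)\,1(|\sigma_{ij}|\le C_1\lambda_n)$, and $R$ is symmetric with $\|R\|_1=o(k\lambda_n)$.*

*(iv) $\|H-\Sigma_0\|=O(k\lambda_n)=o(M_1)$, and $f(\Sigma)=H$.*

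*Furthermore,*
$$P\{\mathcal E,\ (i,j)\in\mathcal F\}\le kp^{-1-\eta^2/8},\qquad E\|f(\Sigma)-\Sigma_0\|^21_{\mathcal E^c}=O(p^{-5}\lambda_n^2).\tag{5}$$

*Proof.* For fixed $v$, the variable $v^TS_nv$ is distributed as $v^T\Sigma_0v\,\chi_n^2/n$. Given the data, $v^TYv$ is distributed as $v^T(S_n+A_n/n)v\cdot n'/\chi^2_{n'}$. For $2\le r\le m/8$, both $\chi_m^2/m-1$ and $m/\chi_m^2-1$ have $L^r$ norm $O(\sqrt{r/m})$. Taking $v=e_i\pm e_j$ gives, for $2\le r\le n/8$,
$$\|Z_{ij}\|_{L^r}=O(\sqrt{r/n}),\qquad\|y_{ij}-s_{ij}\|_{L^r}=O(\sqrt{r/n'}+n^{-1/2}).\tag{6}$$
Use Markov's inequality with $r=20\log p$. Outside an event of probability $O(p^{-18})$,
$$\max_{ij}|Z_{ij}|+\max_i|s_{ii}/\sigma_{ii}-1|=O(\lambda_n),\qquad\max_{ij}|y_{ij}-s_{ij}|=o(\lambda_n).\tag{7}$$

Regression on coordinate $i$ gives
$$s_{ij}=(s_{ii}/\sigma_{ii})\sigma_{ij}+\sqrt{s_{ii}/n}\,\xi_{ij},\tag{8}$$
where $(\xi_{ij})_j$ is centered Gaussian with covariance $\preceq\Sigma_0$. Put $\alpha_x=\sqrt{2\log(p/x)}$. Then $E(|\xi_{ij}|-\alpha_x)_+^2\le e^{-\alpha_x^2/2}=x/p$.

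The square roots of the two sums in (9) are $1$-Lipschitz in $(\xi_{ij})_j$. By Gaussian concentration, each exceeds its mean by $\sqrt{40\|\Sigma_0\|\log p}$ with probability at most $p^{-20}$. Hence, outside an event of probability $O(p^{-18})$,
$$\sum_j(|\xi_{ij}|-\alpha_x)_+^2=O(x+c\log p),\qquad\sum_{j:(i,j)\in\mathcal S}\xi_{ij}^2=O(k+c\log p)\tag{9}$$
for all $i$ and all $x\in[p]\cup\{k\}$. Let $\mathcal E$ be the event that (7) and (9) hold. Part (i) follows from (7)–(9) and the Cauchy–Schwarz inequality.

On $\mathcal E$, suppose that $(i,j)\notin\mathcal S$ and $|s_{ij}|\ge t_x-\eta\lambda_n/8$. Since $\gamma\ge1$, (8) gives
$$|\xi_{ij}|\ge\alpha_x+\tfrac12\eta\sqrt{\log p}.$$
By (9), each row has $O(x/\log p+c)$ such entries. With $x=k$ this proves (ii), and the Gaussian tail bound gives the first part of (5).

It also follows that each row of $Y$ has $O(k+x/\log p)$ entries of absolute value at least $t_x$, for every $x\in[p]$. Therefore $\hat k=O(k)$, and $t_{\hat k}\ge\tau-o(\lambda_n)$.

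For (iii), a retained entry thus lies in $\mathcal S\cup\mathcal F$ and has error at most $|Z_{ij}|+o(\lambda_n)$. A discarded entry has error $|\sigma_{ij}|\le t_1+|y_{ij}-\sigma_{ij}|\le C_1\lambda_n$. Put $j_0=\lceil k/\log p\rceil$, so that $t_{j_0}=\tau+o(\lambda_n)$. There are three cases for a discarded entry.

- If it lies outside $\mathcal S$, then $|\sigma_{ij}|=B_{ij}$.
- If it lies in $\mathcal S$ and $|y_{ij}|<t_{j_0}$, then $|\sigma_{ij}|\le B_{ij}+|Z_{ij}|+o(\lambda_n)$.
- If $|y_{ij}|\ge t_{j_0}$, then $j_0>\hat k$. By the definition of $\hat k$, each row has at most $j_0-1\le k/\log p$ such entries.

Collecting the last case and the $o(\lambda_n)$ terms on $\mathcal S$ in $R$ proves (iii). Part (iv) follows from (1) and (i)–(iii), since $\epsilon_n\le M_1/2$.

Finally, we always have $\|f(\Sigma)-\Sigma_0\|\le2\|H-\Sigma_0\|$ and $|H_{ij}-\sigma_{ij}|\le t_1+|y_{ij}-\sigma_{ij}|$. By (6), the $L^4$ norm of $\|f(\Sigma)-\Sigma_0\|$ is $O(p^2\lambda_n)$. The Cauchy–Schwarz inequality gives the second part of (5). ∎

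The next lemma is a moderate deviation bound that does not depend on the dimension.

**Lemma S2.** *Let $W_1,\ldots,W_n$ be i.i.d. centered vectors in a Euclidean space, with mean $\bar W$ and $Ee^{\|W_1\|/C_0}\le2$ for a fixed $C_0$. Let $\mathcal B$ be a subset of the unit ball with $\sup_{u\in\mathcal B}E\langle u,W_1\rangle^2\le v$, where $v\asymp1$. If $x\asymp\lambda_n$, then*
$$P\Big(\sup_{u\in\mathcal B}\langle u,\bar W\rangle\ge x\Big)\le\exp\Big[-\{1-o(1)\}\frac{nx^2}{2v}\Big].$$

*Proof.* We use two known inequalities.

- Bousquet (2002): let $T$ be a supremum of empirical means of centered functions bounded by $b$, with variances at most $v$. Then $P(T\ge ET+x)\le\exp\{-nx^2/(2v+4bET+2bx/3)\}$.
- Pinelis (1994, Theorem 3.3): let centered i.i.d. Hilbert space vectors satisfy $E\|W\|^r\le r!\,v'b^{r-2}/2$ for all integers $r\ge2$. Then $P(\|\bar W\|\ge x)\le2\exp\{-nx^2/(2v'+2bx)\}$.

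Fix $\varepsilon\in(0,1)$. Write $W=W'+W''$, where $W'$ is the centered version of $W1(\|W\|\le M)$. Then $E\|W''\|^r\le2r!(4C_0)^re^{-M/(2C_0)}$. For a large fixed $M$, the second inequality applies with $v'=\varepsilon^2v$ and $b=4C_0$. It gives
$$P(\|\bar W''\|\ge\varepsilon x)\le2\exp[-\{1-o(1)\}nx^2/(2v)].$$

The vector $W'$ is bounded by $2M$, its variances along $\mathcal B$ are at most $v$, and $E\|\bar W'\|=O(n^{-1/2})=o(x)$. The first inequality bounds the probability that its supremum reaches $(1-\varepsilon)x$ by $\exp[-\{(1-\varepsilon)^2-o(1)\}nx^2/(2v)]$. Since $nx^2\to\infty$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

The following two lemmas concern $q=0$. The first controls the noise on the support. Let $D$ be the diagonal matrix with entries $d_i=\eta s+\sum_j|\sigma_{ij}|$, and put
$$G_{ij}=\frac{|Z_{ij}|\,1(\sigma_{ij}\ne0,\ |Z_{ij}|>\eta\lambda_n)}{\sqrt{d_id_j}},\qquad\tau'=2\sqrt{L/n}.$$

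**Lemma S3.** *If $q=0$, then $\|G\|\le\tau'+2\eta\lambda_n$ with probability tending to one.*

*Proof.* Put $x_*=\tau'+\eta\lambda_n$ and $h=\lceil12/\eta^2\rceil$. For a tuple $\mathbf u$ of coordinates, let $J(\mathbf u)$ be the set of $j$ with $\sigma_{ju}\ne0$ for some entry $u$ of the tuple.

Call $\mathbf u=(u_0,u_1',u_1,\ldots,u_g',u_g)$, with $0\le g\le h$, a *skeleton* if for each $l\ge1$,
$$u_l'\in J(u_0,u_1',\ldots,u_{l-1}),\qquad u_l\notin J(u_0,u_1',\ldots,u_{l-1}),\qquad\sigma_{u_l'u_l}\ne0.$$
Skeletons form a deterministic family, and there are $O(ps^{2g})$ of length $2g+1$. Call a skeleton *bad* if the principal submatrix $G_{J(\mathbf u)}$ has norm greater than $x_*$, or if $g=h$ and $|Z_{u_l'u_l}|>\eta\lambda_n$ for all $l$.

*Step 1: bad skeletons are rare.* Let $J=J(\mathbf u)$, so that $|J|=O(s)$. We have
$$\|G_J\|\le\sup\sum_{i,j\in J}\varepsilon_{ij}v_iv_jZ_{ij},$$
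where the supremum is over symmetric sign matrices $(\varepsilon_{ij})$ and vectors $v\ge0$ supported on $J$ with $v^TDv\le1$. For $T=(\varepsilon_{ij}v_iv_j)$ and one observation $X$,
$$\operatorname{Var}(X^TTX)=2\operatorname{tr}(T\Sigma_0T\Sigma_0)\le2(v^T|\Sigma_0|v)^2\le2(v^TDv)^2\le2.$$

Apply Lemma S2 to $W=\{D^{-1/2}(XX^T-\Sigma_0)D^{-1/2}\}_J$ with the Frobenius norm. The exponential moment condition holds because $\|W\|_F\le(\|X_J\|^2+|J|)/(\eta s)$. Since $nx_*^2/4\ge L+\eta^2\log p/4$, we obtain
$$P(\|G_J\|>x_*)\le(s/p)\,p^{-\eta^2/8}.$$

Now let $g=h$. For $l<l'$, coordinate $u_{l'}$ is uncorrelated with both $u_l'$ and $u_l$. By the Gaussian fourth-moment formula, the $h$ products $X_{u_l'}X_{u_l}$ are therefore uncorrelated. Any signed average of them has variance at most $2/h$. Lemma S2 bounds the probability of the second kind of badness by $p^{-h\eta^2/4+o(1)}\le p^{-2}$.

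Hence $\mathcal N=\sum_{\mathbf u\text{ bad}}s^{-(2g+1)}$ has expectation $O(p^{-\eta^2/8})$. With probability tending to one, $\mathcal E$ holds and $\mathcal N\le p^{-\eta^2/16}$. We work on this event.

*Step 2: closed walks.* The entries of $G$ are $O(\lambda_n/s)$, and its rows have Euclidean norm $O(\lambda_n/\sqrt s)$. So, for every set $J$ and every $x\ge\max(\|G_J\|,x_*)$,
$$(G_J^\ell)_{ij}\le C_2x^\ell/s\qquad(\ell\ge1).\tag{10}$$
For $\ell\ge2$, this follows by bounding the first and last factors by the row norms and the rest by $\|G_J\|^{\ell-2}$.

Put $r=2\lceil(\log p)^2\rceil$. Expand $\operatorname{tr}G^r$ as a sum over closed walks $i_0,\ldots,i_r=i_0$ of positive weight. Mark time $0$, and scan $t=1,\ldots,r-1$. Whenever $i_t$ lies outside $J(\text{the coordinates marked so far})$, mark the times $t-1$ and $t$. Stop after $h$ such pairs.

Time $t-1$ cannot have been marked earlier, since $\sigma_{i_{t-1}i_t}\ne0$. The marked coordinates thus form a skeleton $\mathbf u$. If it is not bad, then $g<h$, because every step of the walk has $|Z_{i_{t-1}i_t}|>\eta\lambda_n$. In that case the entire walk lies in $J(\mathbf u)$.

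Suppose $\|G\|\ge x_*$, as otherwise there is nothing to prove. There are at most $r^h$ choices of marked times for each skeleton. Cut the walk at these times and apply (10) to the $2g+1$ pieces. The walks with a given skeleton and given times have total weight at most $(C_2/s)^{2g+1}x_*^r$ if the skeleton is not bad. Otherwise their weight is at most $(C_2/s)^{2g+1}\|G\|^r$. Therefore
$$\|G\|^r\le\operatorname{tr}G^r\le C_3r^h\{p\,x_*^r+\mathcal N\|G\|^r\}.$$
Since $r^h\mathcal N\to0$, we get $\|G\|\le(2C_3r^hp)^{1/r}x_*=\{1+o(1)\}x_*$. ∎

The next lemma controls the false positives. A single row may contain order $s$ of them, but their spectral norm is smaller.

**Lemma S4.** *If $q=0$ and $\gamma=\gamma_*$, then $\|I_{\mathcal F}\|/s\to0$ in probability.*

*Proof.* View $\mathcal F$ as a graph. Put $x=\tau-\eta\lambda_n/8$, $\varepsilon=\eta^2/8$ and $\pi=(s/p)p^{-\varepsilon}$. Since $1\le\gamma^2\le2$, we have $nx^2/(2\gamma^2)\ge L+0.19\,\eta^2\log p$. We can thus fix an integer $h$ so large that
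$$\exp\Big[-\{1-o(1)\}\frac{nx^2}{2(\gamma^2+2/h)}\Big]\le\pi.\tag{11}$$
Put $g_0=\lceil2+1/\varepsilon\rceil$ and $r=2hg_0^2$. We count the paths in $\mathcal F$ with $r$ distinct vertices.

Fix distinct $i_1,\ldots,i_r$ whose consecutive covariances vanish. Split these vertices into the connected components of the graph $\{\sigma_{ij}\ne0\}$ induced on them. Call the components groups. Data from different groups are independent. The number of tuples with $g$ groups is $O\{s^r(p/s)^g\}$.

Suppose that the data of some, but not all, groups have been revealed. Some edge of the path joins a revealed vertex $i$ to an unrevealed vertex $j$. Conditionally, $s_{ij}$ is $N(0,s_{ii}\sigma_{jj}/n)$. If $s_{ii}\le1+O(\lambda_n)$, as it is on $\mathcal E$, this edge belongs to $\mathcal F$ with conditional probability at most $\pi$. Thus each further group contributes a factor $\pi$.

Let $P_g$ be the probability that $\mathcal E$ holds and the tuple is a path in $\mathcal F$. We claim that
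$$(p/s)^gP_g\le p^{-\varepsilon}.\tag{12}$$
If $g\ge g_0$, this follows from $P_g\le\pi^{g-1}$.

If $g<g_0$, then $h$ of the disjoint pairs $(i_1,i_2),(i_3,i_4),\ldots$ have the same ordered pair of groups. Each of the products $X_iX_j$ for these pairs has variance at most one. For two such pairs, the covariance is $\sigma_{ii'}\sigma_{jj'}+\sigma_{ij'}\sigma_{ji'}$. There are two cases.

- If the two groups coincide, every signed average of the $h$ products has variance at most $2(1-M_1)^2+1/h\le\gamma^2+2/h$. By Lemma S2 and (11), all $h$ pairs lie in $\mathcal F$ with probability at most $\pi$.
- If the groups differ, the second term of the covariance vanishes. The variance is then at most $(\gamma^2+2/h)/2$, and the probability is at most $\pi^2$.

Revealing these one or two groups first gives $P_g\le\pi^g$, which proves (12). The expected number of paths on $\mathcal E$ is therefore $O(s^rp^{-\varepsilon})$.

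Fix $\zeta>0$. A subgraph of minimum degree at least $\zeta s$ contains at least $(\zeta s-r)^r$ such paths. By Markov's inequality, with probability tending to one there is no such subgraph. We can then order the vertices so that each has fewer than $\zeta s$ later neighbors.

We finish with the orientation argument of Hayes (2006). Write $I_{\mathcal F}=T+T^T$, where $T$ has row sums at most $\zeta s$. Its column sums are $O(s)$ by Lemma S1(ii). Hence $\|I_{\mathcal F}\|\le2\|T\|=O(\sqrt\zeta\,s)$, with a constant independent of $\zeta$. ∎

*Proof of Theorem 1.* By (5), the event $\mathcal E^c$ is negligible.

If $q>0$, then $c=o(k)$. Lemma S1 and (1) give, on $\mathcal E$,
$$\|H-\Sigma_0\|_1\le\frac{c\tau^{1-q}}{1-q}+o(k\lambda_n).$$
The first term has order $k\lambda_n$, so the result follows from (4).

Let $q=0$. By Lemmas S1 and S4,
$$\|H-\Sigma_0\|\le\|B+D^{1/2}GD^{1/2}\|+\eta\lambda_n(s+1)+o_P(s\lambda_n).$$
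The matrix on the right has nonnegative entries, so its norm is its largest eigenvalue. Also $B\preceq\operatorname{diag}(\sum_jB_{ij})$ and $D^{1/2}GD^{1/2}\preceq\|G\|D$. Hence
$$\|B+D^{1/2}GD^{1/2}\|\le\max_i\Big\{\sum_jB_{ij}+\|G\|d_i\Big\}.$$

For $j\ne i$, we have $B_{ij}+\tau'|\sigma_{ij}|\le\tau+o(\lambda_n)$. Indeed, if $B_{ij}\ne0$, then $|\sigma_{ij}|=O(\lambda_n)$. Otherwise $\tau'|\sigma_{ij}|\le\tau'(1-M_1)\le\tau$, by the choice of $\gamma_*$.

Each row has at most $s$ such nonzero terms, and the diagonal term is $O(\lambda_n)$. Moreover $d_i\le2s+1$ and $\tau'\le2\lambda_n$. Lemma S3 now gives
$$\|H-\Sigma_0\|\le s\tau+8\eta s\lambda_n$$
with probability tending to one. On the rest of $\mathcal E$, the error is $O(s\lambda_n)$ by Lemma S1(iv). Taking expectations and using (4) completes the proof. ∎

## S2 Proof of Theorem 2

*Part (i).* We use independent two-point tests, as in the sup-norm lower bound of Korostelev (1993). Fix $\zeta\in(0,1)$. Choose $N=\lfloor p/s\rfloor$ disjoint sets of size $s$, with normalized indicator vectors $v_1,\ldots,v_N$. Put
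$$\mu=M_1+(1-M_1)s,\qquad y=2\sqrt{(1-\zeta)\log N/n}.$$
Let $\mu_1,\ldots,\mu_N$ be independent and uniform on $\{\mu,(1-2y)\mu\}$. Then
$$\Sigma_0=M_1I+\sum_j(\mu_j-M_1)v_jv_j^T$$
belongs to $\mathcal G_0$.

The statistics $T_j=v_j^TS_nv_j$ are independent and sufficient, and $T_j$ is distributed as $\mu_j\chi_n^2/n$. By Cramér's moderate deviation theorem, for $n^{-1/2}\ll y\ll1$,
$$P\{\pm(\chi_n^2/n-1)\ge y\}=\exp[-\{1+o(1)\}ny^2/4].$$
Under either value of $\mu_j$, the statistic $T_j$ therefore falls on the wrong side of $(1-y)\mu$ with probability $N^{-1+\zeta+o(1)}$.

The Bayes test for $\mu_j$ is a cutoff in $T_j$. Wherever the cutoff lies, one of its two error probabilities is at least this large. So any rule recovers all the $\mu_j$ with probability at most $(1-N^{-1+\zeta+o(1)})^N\to0$.

If $\|\hat\Sigma-\Sigma_0\|<y\mu$, then rounding $v_j^T\hat\Sigma v_j$ recovers all of them. The Bayes risk of $\hat\Sigma$ is thus at least $\{1-o(1)\}y^2\mu^2$. Since $\mu\ge(1-M_1)s$, letting $\zeta\to0$ proves (i).

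*Part (ii).* The class contains $\mathcal G_q(c,1,1-a)$, which satisfies Assumption 1 with a fixed $\kappa$. Apply Theorem 4 to this subclass with $(m_0,\omega)=(1,1)$. For every fixed $\rho$ we have $L_\rho\sim\log p$. Let $\rho\to0$. ∎

## S3 Proof of Theorem 3

Put $v=|w(\Sigma_0)|/\|w(\Sigma_0)\|$, a deterministic unit vector. The Cauchy–Schwarz inequality in each row gives
$$E\|(|Z|\circ I_{\mathcal S})v\|^2\le O(k)\sum_{(i,j)\in\mathcal S}v_j^2EZ_{ij}^2=O(k^2/n)=o(k^2\lambda_n^2).$$
In the same way, Lemma S1(ii) and (5) give
$$E\|I_{\mathcal F}v\|^21_{\mathcal E}\le O(k)\sum_{i,j}v_j^2P\{\mathcal E,(i,j)\in\mathcal F\}=O(k^2p^{-\eta^2/8}).$$
By (1), $\|Bv\|\le c\tau^{1-q}/(1-q)+\tau$. Lemma S1(iii) and Minkowski's inequality yield
$$E\big\|\,|H-\Sigma_0|\,v\big\|^21_{\mathcal E}\le\{1+o(1)\}\Psi(n\tau^2).$$

On $\mathcal E$, we have $f(\Sigma)=H$ and $\lambda_{\min}(H)\ge\{1-o(1)\}M_1$. By Lemma 1, this event contributes at most $\{1+o(1)\}M_1^{-2}\Psi(n\tau^2)$ to the risk.

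On $\mathcal E^c$, use Lemma 1 with $\lambda_{\min}(f(\Sigma))\ge M_1/p$. By (5), the contribution is $O(M_1^{-2}p^{-3}\lambda_n^2)$. The theorem follows from (4). ∎

For the variant in Section 4, the selection uses $S_n$ in place of $Y$, so the selection part of Lemma S1 needs no condition on $n'/n$. For every $\nu_n>2p$, (6) gives $E(y_{ij}-s_{ij})^2=O(1/n)$ and $\max_{ij}|y_{ij}-s_{ij}|=O(\lambda_n)$ with probability $1-O(p^{-18})$. Thus (5) and Lemma S1(ii)–(iv) hold with $|Z|+|Y-S_n|$ in place of $|Z|$. The proof above then applies unchanged.

## S4 Proof of Lemmas 2 and 3

In this section, implied constants may depend on $\zeta$ and on the limit in (2), but $C_*$ does not.

*Proof of Lemma 2.* (i) The matrix $\Sigma_*$ has unit diagonal and satisfies $\Sigma_*\succeq\delta I$. Each row has at most $2\zeta c$ nonzero off-diagonal entries, all bounded by one. So at most $2\zeta cx^{-q}$ of them have absolute value at least $x$.

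By admissibility, for each $l$, a row of $\Delta$ receives at most $m$ entries of absolute value $\theta_l$. Hence $\|\Delta\|_1\le\beta$, and at most $c'x^{-q}$ entries in a row have absolute value at least $x$. The supports of $\Sigma_*$ and $\Delta$ are disjoint, so the weak $\ell_q$ condition holds for their sum.

Integration gives $\beta\le c\theta^{1-q}/(1-q)=o(M_1)$. Therefore $\lambda_{\min}(\Sigma_0)\ge\delta-\beta\ge M_1$. For $x\in[\zeta\theta,\theta]$, exactly $\lfloor c'x^{-q}/m\rfloor$ of the $\theta_l$ are at least $x$. Since $m\le\zeta^3c$,
$$\beta\ge\int_{\zeta\theta}^\theta(c'x^{-q}-m)\,dx\ge(1-C_*\zeta^{1-q})\frac{c\theta^{1-q}}{1-q}.$$

(ii) Twins have opposite signs in $\phi_j$, so $J\phi_j=0$ and $\phi_j^T\mathbf 1=0$. This gives $\Sigma_*\phi_j=\delta\phi_j$. On $V$,
$$\Sigma_*\succeq\delta I+(1-\delta)(1-\zeta)(I+\bar Q).$$
The right side has eigenvalue $\delta$ on the $\phi_j$, and all its other eigenvalues are at least $(1-\zeta)^2$. Hence
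$$(\Sigma_*^{-1})_{ii}\le(b\delta)^{-1}+(1-\zeta)^{-2}\le1+4\zeta.$$

(iii) Each diagonal block of $\Sigma_*$ has constant row sums. So $\Sigma_*^{-1}\mathbf 1$ equals $1/\mu$ on $U$. Elsewhere its entries are positive and at most $C_*/(\zeta^2c)\le C_*\zeta/\mu$, because $\mu\le m\le\zeta^3c$.

Let $\bar w$ be the common value of $w_*$ on $U$. Since $Nm\sim p/3$, we get $\|w_*\|^2\le(1+C_*\zeta^2)Nm\bar w^2$. The definition of $\Delta$ gives $\phi_j^T\Delta w_*=z_j\sqrt b\,\beta\bar w$. Finally, $bh=O(\kappa c)=o(p)$, so $|V|\ge(1-2\zeta)Nm$. ∎

*Proof of Lemma 3.* Block $j$ contributes $bK=O(\kappa k/m_0)$ terms to $\Delta$, indexed by pairs $(i,l)$. We reverse their signs one at a time. It suffices to show that each reversal changes the law of the data by $o\{m_0/(\kappa k)\}$ in total variation.

Fix $(i,l)$. Condition on the signs of all other terms and on all other values of $\iota$. By convexity, it suffices to bound the conditional distance. At most $|V|/m\le(1-\zeta)N$ cliques are already used $m$ times at index $l$. So $\iota(i,l)$ is uniform on a set of $N'\ge\zeta N-K$ cliques, and $N'\asymp p/m_0$.

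Let $\Gamma$ be the covariance with the term $(i,l)$ removed. For either sign, we compare $N_p(0,\Gamma)^{\otimes n}$ with the uniform mixture of the laws with covariances
$$\Gamma\pm\theta_l(e_i\mathbf 1_r^T+\mathbf 1_re_i^T)=\Gamma^{1/2}(I+T_r)\Gamma^{1/2},$$
where $r$ ranges over the available cliques. Let $\ell_r$ be the likelihood ratios, and let $E_\Gamma$ denote expectation under $\Gamma$.

Since $\|\Gamma-\Sigma_*\|\le\beta=o(\delta)$, the matrix $\Gamma^{-1}$ lies between $\{1\pm o(1)\}\Sigma_*^{-1}$ in the semidefinite order. For symmetric $A$, the quantity $\operatorname{tr}(\Omega A\Omega A)$ is increasing in $\Omega\succeq0$. Hence, uniformly over real coefficients $x_r$,
$$\Big\|\sum_rx_rT_r\Big\|_F^2=\{1+o(1)\}\,g_0\sum_rx_r^2,\qquad g_0=2\theta_l^2(\Sigma_*^{-1})_{ii}\,\frac m\mu.$$
The Gram matrix $g_{rr'}=\operatorname{tr}(T_rT_{r'})$ therefore has diagonal $\{1+o(1)\}g_0$, and its off-diagonal part $g^\circ$ has $\|g^\circ\|=o(g_0)$. By Lemma 2(ii) and the definition of $\theta$,
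$$ng_0/4\le(1-2\zeta)L_\rho/(1+\rho).$$
In particular, $\|T_r\|\to0$.

Gaussian integration and a second-order expansion give
$$E_\Gamma\ell_r^{1+\rho}=\{\det(I+T_r)^\rho\det(I-\rho T_r)\}^{-n/2}=e^{\{1+o(1)\}\rho(1+\rho)ng_0/4}\le e^{\rho(1-\zeta)L_\rho}.\tag{13}$$
They also give $E_\Gamma\ell_r\ell_{r'}=\det(I-T_rT_{r'})^{-n/2}$. Write $T_r=uv_r^T+v_ru^T$ with $u=\Gamma^{-1/2}e_i$. Reduction to a $2\times2$ determinant yields
$$\det(I-T_rT_{r'})=1-g_{rr'}+\{\|u\|^2v_r^Tv_{r'}-(u^Tv_r)(u^Tv_{r'})\}^2\ge1-g_{rr'}.$$
The power series of $(1-x)^{-n/2}$ has nonnegative coefficients. Schur's inequality $\|A\circ A'\|\le\|A\|\,\|A'\|$, applied to the entrywise powers of $g^\circ$, now gives
$$\sum_{r\ne r'}(E_\Gamma\ell_r\ell_{r'}-1)\le N'\{(1-\|g^\circ\|)^{-n/2}-1\}\le N'p^{o(1)}.\tag{14}$$

We conclude by the truncated second moment method of Ingster (1997). Let $\bar\ell$ and $\tilde\ell$ be the averages of $\ell_r$ and of $\ell_r1(\ell_r\le N')$. Put $\pi=(N')^{-\rho}e^{\rho(1-\zeta)L_\rho}$. By (13),
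$$E_\Gamma(\bar\ell-\tilde\ell)\le\pi,\qquad E_\Gamma\ell_r^21(\ell_r\le N')\le N'\pi.$$
Together with (14), these give $E_\Gamma(\tilde\ell-1)^2\le3\pi+p^{o(1)}/N'$. Thus
$$E_\Gamma|\bar\ell-1|\le\pi+\{3\pi+p^{o(1)}/N'\}^{1/2}.$$
By the definition of $L_\rho$,
$$\pi=O\{(m_0/(\kappa k))^2e^{-\rho\zeta L_\rho}\},\qquad1/N'=O\{(m_0/(\kappa k))^2e^{-L_\rho}\}.$$
Condition (2) makes $E_\Gamma|\bar\ell-1|=o\{m_0/(\kappa k)\}$ for both signs. The triangle inequality through $N_p(0,\Gamma)^{\otimes n}$ bounds one reversal, and summing over the $bK$ reversals completes the proof. ∎
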